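# An elementary convergence proof for the *p*-Lagrangian relaxation of separable nonconvex MIQCQP problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the convergence theorem of Andrade, Belyak, Eberhard, Hamacher and Oliveira for the *p*-Lagrangian relaxation. As in their work, the problem is a two-stage nonconvex mixed-integer quadratically constrained quadratic program with finitely many scenarios, bounded integer first-stage variables and bounded continuous second-stage variables. The multipliers act only on variables that take finitely many values, so they cancel from a single compactness argument. This shows that the *p*-Lagrangian dual functions converge uniformly on the whole multiplier space, and that the optimal dual values converge without a constraint qualification. If the convex hulls of the scenarios' feasible first-stage decisions have a common interior point, then asymptotically optimal multipliers are also bounded and accumulate only at dual optimal solutions.

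**Keywords** Lagrangian decomposition · Reformulated normalised multiparametric disaggregation technique · Nonconvex mixed-integer quadratically constrained quadratic programs · Uniform convergence

## 1 Introduction

We consider Lagrangian bounds for the nonconvex mixed-integer quadratically constrained quadratic programming (MIQCQP) problems that arise as deterministic equivalent models (DEM) of two-stage stochastic programs. They have the form

$$
\begin{aligned}
\text{DEM}:\ \max.\quad & \sum_{s\in S}P^s\left(c^\top x+(y^s)^\top Q^{s,0}y^s+(q^{s,0})^\top y^s\right)\\
\text{s.t.:}\quad & (y^s)^\top Q^{s,r}y^s+(q^{s,r})^\top y^s+(a^{s,r})^\top x+b^{s,r}\le 0,\quad \forall s\in S,\ \forall r\in R,\\
& x\in X,\qquad y^s\in Y^s,\quad\forall s\in S.
\end{aligned}
$$

Here $S$ is a finite set of scenarios with probabilities $P^s$, the index set $R$ is finite, and the matrices $Q^{s,r}$ are symmetric and possibly indefinite. The set $X$ consists of the integer points of a bounded box, and $Y^s=\prod_i[L_i^s,U_i^s]$ is a bounded box.

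Dual decomposition [6] gives each scenario its own copy of $x$ and relaxes the condition that the copies agree. For the DEM, the resulting subproblems are still nonconvex. Andrade et al. [1] therefore replace them with mixed-integer linear relaxations, obtained from the reformulated normalised multiparametric disaggregation technique (RNMDT) [2, 7] with a precision parameter $p<0$. Belyak and Oliveira [4] later built a branch-and-bound method on this *p-Lagrangian relaxation*.

The main theoretical result on the relaxation is [1, Theorem 13]. It states that the relaxed dual functions epi-converge, and converge uniformly on bounded sets, as $p\to-\infty$. Under an interiority condition, it adds that the optimal dual values converge, and that asymptotically optimal multipliers are bounded and accumulate only at dual optimal solutions.

The proof in [1] is the only published one that we know of. It uses the nestedness of the relaxations to obtain epi-convergence of the primal problems. It then passes to the duals through a continuity theorem for the Legendre–Fenchel transform [11]. The conclusions are drawn from two theorems on epi-convergence [13, Theorems 7.17 and 7.33] and a theorem on level sets of conjugate functions [12]. A more direct standard route would be to prove that the relaxations are closed and nested, deduce monotone pointwise convergence of the dual functions, and apply Dini's theorem on compact sets of multipliers.

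Our proof needs none of these steps, and the only compactness result it uses is the Bolzano–Weierstrass theorem. The observation behind it is that a convergent sequence of relaxed solutions eventually has the *same* integer part as its limit. The multiplier terms at the two points are then equal, however large the multipliers are. This gives uniform convergence on the whole space, from which epi-convergence and convergence of the optimal values follow at once. Interiority is needed only to bound the multipliers, and a weaker form than that of [1] suffices.

The individual techniques are classical. Extracting a feasible limit from relaxed solutions is the argument behind Berge's maximum theorem [5] and Kelley's cutting-plane method [8]. The multiplier bound is the usual Slater-type estimate (see, e.g., [10]), adapted to equality constraints. The two properties of RNMDT that we use are also known [2, 3, 7], and we prove them here. Our contribution is to combine these with the cancellation just described.

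Section 2 sets up the Lagrangian dual, and Sect. 3 establishes the two properties of RNMDT. Section 4 proves the convergence theorem, and Sect. 5 concludes.

## 2 Background

Let $QT$ be the set of pairs $(i,j)$, $i\le j$, for which some coefficient $Q^{s,r}_{i,j}$ is nonzero. For $(i,j)\in QT$, replace the products $y_i^sy_j^s$ and $y_j^sy_i^s$ with a new variable $w^s_{i,j}$. The objective term of scenario $s$, including the factor $P^s$, becomes an affine function $f^s$, and the left-hand sides of its constraints become affine functions $g^{s,r}$. Define

$$
\begin{aligned}
G^s&=\{(x^s,y^s,w^s)\mid x^s\in X,\ y^s\in Y^s,\ g^{s,r}(x^s,y^s,w^s)\le0,\ \forall r\in R\},\\
C^s&=\{(x^s,y^s,w^s)\in G^s\mid w^s_{i,j}=y^s_iy^s_j,\ \forall (i,j)\in QT\}.
\end{aligned}
$$

Thus $C^s$ is the feasible set of scenario $s$. We denote by $X^s$ its projection onto the variables $x^s$. (In [1, Sect. 4.1.1], $w^s$ is a full matrix. The additional entries are duplicates or have zero coefficients, so they affect neither $X^s$ nor the dual functions.)

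From now on, $u=(x,y,w)$ collects the variables of all scenarios, so that $x=(x^s)_{s\in S}$. Put $C=\prod_{s\in S}C^s$ and $f(u)=\sum_{s\in S}f^s(x^s,y^s,w^s)$. For a reference scenario $s'$, the non-anticipativity conditions read $Ax=0$, where $Ax=(x^{s'}-x^s)_{s\ne s'}$. Relaxing them with multipliers $\lambda=(\lambda^s)_{s\neq s'}$ gives the Lagrangian dual function

$$
\phi(\lambda)=\sup_{u\in C}\left\{f(u)+\lambda^\top Ax\right\}. \tag{1}
$$

All norms are Euclidean, and $\sup\emptyset=-\infty$. The set $C$ is bounded. Hence, if $C\neq\emptyset$, then $\phi$ is finite and Lipschitz continuous with constant $\max_{u\in C}\|Ax\|$.

Finally, a sequence of functions *epi-converges* to $\phi$ if their epigraphs converge to $\operatorname{epi}\phi=\{(\lambda,\alpha)\mid\phi(\lambda)\le\alpha\}$ in the following sense. Every sequence with one point in each epigraph has all its accumulation points in $\operatorname{epi}\phi$, and every point of $\operatorname{epi}\phi$ is the limit of such a sequence.

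## 3 Reformulated normalised multiparametric disaggregation

Fix a scenario and omit its superscript from the variables and bounds. Let the precision be $p=-k$, where $k\ge1$ is an integer, and put $h=2^{-k}$ and $d_j=U_j-L_j$. RNMDT replaces the equations $w_{i,j}=y_iy_j$ with the following constraints, for all $(i,j)\in QT$ and $l=1,\dots,k$:

$$
y_j=L_j+d_j\Big(\sum_{l=1}^k2^{-l}z_{j,l}+\Delta y_j\Big),\qquad z_{j,l}\in\{0,1\},\qquad 0\le\Delta y_j\le h, \tag{2}
$$

$$
w_{i,j}=L_jy_i+d_j\Big(\sum_{l=1}^k2^{-l}\hat y_{i,j,l}+\Delta w_{i,j}\Big), \tag{3}
$$

$$
L_iz_{j,l}\le\hat y_{i,j,l}\le U_iz_{j,l},\qquad L_i(1-z_{j,l})\le y_i-\hat y_{i,j,l}\le U_i(1-z_{j,l}), \tag{4}
$$

$$
L_i\Delta y_j\le\Delta w_{i,j}\le U_i\Delta y_j,\qquad L_i(h-\Delta y_j)\le hy_i-\Delta w_{i,j}\le U_i(h-\Delta y_j). \tag{5}
$$

These are constraints (18)–(20) and (22)–(26) of [1], rearranged. The inequalities (4) and (5) are McCormick envelopes [9].

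**Definition 1** The relaxed set $C_k^s$ consists of the points of $G^s$ that satisfy (2)–(5) for some values of $z$, $\Delta y$, $\hat y$ and $\Delta w$.

The next lemma is all that we need to know about these sets. Sharp versions of its error bound are given by Beach et al. [3, Sect. 5.1].

**Lemma 2** *For every $s\in S$ and $k\ge1$:*

*(a) $C^s\subseteq C^s_k$;*

*(b) every point of $C_k^s$ satisfies $|w_{i,j}-y_iy_j|\le 2^{-k}d_id_j$ for all $(i,j)\in QT$.*

*Proof* (a) Take a point of $C^s$. The sums $\sum_l2^{-l}z_{j,l}$ range over $0,h,\dots,1-h$, so we can choose $z$ and $\Delta y$ satisfying (2). Set $\hat y_{i,j,l}=y_iz_{j,l}$ and $\Delta w_{i,j}=y_i\Delta y_j$. Then (3) is the equation in (2) multiplied by $y_i$. The inequalities (4) and (5) are $L_i\le y_i\le U_i$ multiplied by the nonnegative numbers $z_{j,l}$, $1-z_{j,l}$, $\Delta y_j$ and $h-\Delta y_j$.

(b) Since $z_{j,l}$ is binary, (4) forces $\hat y_{i,j,l}=y_iz_{j,l}$. Subtracting $y_i$ times the equation in (2) from (3) therefore gives

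$$
w_{i,j}-y_iy_j=d_j(\Delta w_{i,j}-y_i\Delta y_j).
$$

Both $\Delta w_{i,j}$ and $y_i\Delta y_j$ lie in $[L_i\Delta y_j,\,U_i\Delta y_j]$, an interval of length at most $hd_i$. □

## 4 The *p*-Lagrangian relaxation

With $C_k=\prod_{s\in S}C_k^s$, the *p*-Lagrangian dual function for $p=-k$ is

$$
\phi_k(\lambda)=\sup_{u\in C_k}\left\{f(u)+\lambda^\top Ax\right\}. \tag{6}
$$

This is the function denoted by $\hat\phi_{-k}$ in [1, Sect. 4.1.3].

### 4.1 Convergence of the dual functions

**Proposition 3** *For every $\eta>0$ there is $k_0$ such that*

$$
\phi(\lambda)\le\phi_k(\lambda)\le\phi(\lambda)+\eta\qquad\text{for all }k\ge k_0\text{ and all }\lambda. \tag{7}
$$

*Proof* The first inequality follows from Lemma 2(a). Suppose that, for some $\eta>0$, the second fails for infinitely many $k$. For each such $k$ there are $\lambda_k$ and $u_k=(x_k,y_k,w_k)\in C_k$ with

$$
f(u_k)+\lambda_k^\top Ax_k>\phi(\lambda_k)+\eta. \tag{8}
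$$

As $X$ is finite and the boxes $Y^s$ are compact, we may pass to a subsequence along which $x_k=x$ is constant and $y_k\to y$. By Lemma 2(b), $w_k\to w$, where $w^s_{i,j}=y^s_iy^s_j$. The sets $G^s$ are closed, so the limit $u=(x,y,w)$ belongs to $C$. Hence

$$
\phi(\lambda_k)\ge f(u)+\lambda_k^\top Ax.
$$

Substitute this into (8). The multiplier terms cancel because $x_k=x$, leaving $f(u_k)>f(u)+\eta$. This contradicts $u_k\to u$. □

### 4.2 Convergence of the Lagrangian bounds and multipliers

For the multipliers we use the condition

$$
\bigcap_{s\in S}\operatorname{int}\operatorname{conv}X^s\ne\emptyset. \tag{9}
$$

The hypothesis of [1, Theorem 13] is that $0\in\operatorname{int}\operatorname{conv}C^s$ for all $s\in S$. It implies (9), since a ball about the origin in $\operatorname{conv}C^s$ projects onto a ball about the origin in $\operatorname{conv}X^s$. The following theorem therefore contains every assertion of [1, Theorem 13].

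**Theorem 4** *Consider the DEM of Sect. 1, with dual functions (1) and (6).*

*(i) The functions $\phi_k$ converge to $\phi$ uniformly on the whole multiplier space, in the sense of (7), and they epi-converge to $\phi$.*

*(ii) The optimal dual values converge in $[-\infty,+\infty)$:*

$$
\inf_\lambda\phi_k(\lambda)\to\inf_\lambda\phi(\lambda).
$$

*(iii) Suppose that (9) holds. Let $\varepsilon_k\downarrow0$, and let $\lambda_k$ satisfy $\phi_k(\lambda_k)\le\inf\phi_k+\varepsilon_k$. Then $\{\lambda_k\}$ is bounded, and all its accumulation points lie in $\arg\min\phi$. If $\arg\min\phi=\{\bar\lambda\}$, then $\lambda_k\to\bar\lambda$.*

*Proof* If $C=\emptyset$, then (7) gives $\phi_k\equiv\phi\equiv-\infty$ for large $k$, and (9) fails, so there is nothing more to prove. Assume that $C\ne\emptyset$, so that $\phi$ is finite and continuous.

(i) Uniform convergence is Proposition 3. The set $\operatorname{epi}\phi$ is closed and contains every $\operatorname{epi}\phi_k$. Conversely, each $(\lambda,\alpha)\in\operatorname{epi}\phi$ is the limit of the points $(\lambda,\max\{\alpha,\phi_k(\lambda)\})\in\operatorname{epi}\phi_k$. This proves epi-convergence.

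(ii) Take the infimum over $\lambda$ in (7).

(iii) By (9), some closed ball with centre $\bar x$ and radius $\rho>0$ lies in every $\operatorname{conv}X^s$. Given $\lambda$, put $\mu^s=-\lambda^s$ for $s\ne s'$ and $\mu^{s'}=\sum_{s\ne s'}\lambda^s$. Then

$$
\lambda^\top Ax=\sum_{s\in S}(\mu^s)^\top x^s\qquad\text{and}\qquad\sum_{s\in S}\mu^s=0.
$$

A linear function has the same maximum over $X^s$ as over $\operatorname{conv}X^s$. Each $C^s$ therefore contains a point with $(\mu^s)^\top x^s\ge(\mu^s)^\top\bar x+\rho\|\mu^s\|$. Use these points in (1), and let $m=\inf_Cf$, which is finite. The terms in $\bar x$ sum to zero, so

$$
\phi(\lambda)\ge m+\rho\sum_{s\in S}\|\mu^s\|\ge m+\rho\|\lambda\|. \tag{10}
$$

In particular, $\inf\phi$ is finite. By Lemma 2(a) and part (ii),

$$
\inf\phi\le\phi(\lambda_k)\le\phi_k(\lambda_k)\le\inf\phi_k+\varepsilon_k\longrightarrow\inf\phi,
$$

and so $\phi(\lambda_k)\to\inf\phi$. Now (10) shows that $\{\lambda_k\}$ is bounded, and the continuity of $\phi$ shows that each accumulation point is a minimiser. If the minimiser is unique, the bounded sequence has only one accumulation point and hence converges to it. □

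### 4.3 An example

Condition (9) cannot be dropped from Theorem 4(iii). Take two scenarios with $s'=1$, the set $X=\{0,1,2\}$, one continuous variable in $[-1,1]$, no quadratic terms and a zero objective. Impose $x^1\le1$ in the first scenario and $x^2\ge1$ in the second. The problem is feasible, and

$$
\phi_k(\lambda)=\phi(\lambda)=\max\{0,-2\lambda\}.
$$

Thus $\lambda_k=k$ is an unbounded sequence of exact minimisers.

Both sets $\operatorname{conv}C^s$ have nonempty interior in this example. The reduction by translation mentioned in [1, Sect. 4.1.1] therefore needs a qualification: the first-stage variables must be translated by the same vector in every scenario. Whenever such a translation puts the origin in the interior of every $\operatorname{conv}C^s$, condition (9) holds.

## 5 Conclusions

We have proved the convergence theorem for the *p*-Lagrangian relaxation from an error bound for RNMDT, one subsequence argument and the estimate (10). For the DEM, whose first-stage variables are bounded integers, the dual functions converge uniformly on the whole space and the dual values converge without any interiority condition. Under (9), asymptotically optimal multipliers are bounded and accumulate only at dual optimal solutions.

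The argument uses RNMDT only through Lemma 2. It therefore applies to any relaxations $C^s\subseteq C_k^s\subseteq G^s$, nested or not, on which the errors $w_{i,j}-y_iy_j$ tend uniformly to zero. This includes the variable-wise precisions $p^s_j$ of [1, Sect. 5], provided that all of them tend to $-\infty$. As in [1], the limiting value is the Lagrangian bound $\inf\phi$, which may exceed the optimal value of the DEM.
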